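# The Optimal Sample Complexity of Approximate Function Evaluation via Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy coordinate queries are needed to estimate $f(\mu)$ to accuracy $\varepsilon$ with probability $1-\delta$, where $f$ is known and has $L$-Lipschitz gradient and $\mu\in\mathbb R^n$ is unknown. Let $\ell=\log(8/\delta)$. Baharav, Cheng, Pilanci and Tse showed that $O(\|\nabla f(\mu)\|_1^2\ell/\varepsilon^2+n^2L\log(n/\delta)/\varepsilon)$ queries suffice. We reduce the second term to $nL(\ell+\min\{n,\sqrt{nD\ell}\})/\varepsilon$, where $D\le n$ is the number of coordinates read by a bounded unbiased estimator of the Laplacian of $f$. This removes the logarithmic factor for every $f$. It replaces $n^2$ by $n^{3/2}$ for every $f$ with pairwise or sparse interactions. We prove a matching lower bound against adaptive algorithms for all $n,D,L,\varepsilon$ and $\delta\le1/8$. We also obtain the exponent $2-1/d$ for interactions of any fixed order $d\ge3$, attain the optimal leading constant, and prove the lower bound conjectured by those authors.

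## 1 Introduction

Many estimation tasks call for a single number that depends on a large collection of unknown means. Examples are the failure rate of a system with many components and the energy of a signal that is costly to compute in full. When each sample concerns only one of the means, the estimator must decide where its samples should go.

Baharav et al. (2022) cast this as a multi-armed bandit problem. The arms have means $\mu\in\mathbb R^n$, and the target is $f(\mu)$ for a known $f$ with $L$-Lipschitz gradient. Their main theorem gives an $\varepsilon$-accurate estimate with probability $1-\delta$ using

$$O\left(\frac{\|\nabla f(\mu)\|_1^2\log(1/\delta)}{\varepsilon^2}+\frac{n^2L\log(n/\delta)}{\varepsilon}\right)\tag{1}$$

arm pulls. They lower $n^2$ to $n^{3/2}$ for $f(\mu)=\|\mu\|_2^2$ and ask which other functions permit a saving. Their lower bound covers the first term for linear $f$, static allocations and plug-in estimators, and they conjecture that it extends to smooth $f$.

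The second term of (1) dominates when $n$ is large and the gradient is concentrated on a few arms, which is where adaptive sampling has the most to offer. This term pays for bias. After $m$ pulls per arm, the Taylor remainder of the plug-in estimator can have mean of order $nL/m$, but it fluctuates only by order $\sqrt nL/m$. For $\|\mu\|_2^2$ the mean is a known constant, while in general it depends on $\mu$.

Our approach is to estimate the bias from further samples. By the heat equation, the bias is an integral of the Laplacian of $f$ over all smaller noise levels. This integral can often be estimated by measuring a few random arms very precisely. A construction from error-correcting codes shows that the resulting sample complexity is optimal.

### 1.1 Outline

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 presents the algorithm and the main theorem. Section 5 gives extensions and lower bounds, and Section 6 lists open problems. Complete proofs are in the appendices.

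## 2 Related work

The closest work is Baharav et al. (2022), and (1) is the best earlier finite-sample bound we know for this problem. We retain their idea of sampling in proportion to estimated partial derivatives, a form of Neyman allocation.

### 2.1 Pure exploration

Poiani et al. (2026) study pure exploration with infinitely many answers, which includes estimating a continuous function of bounded means. They obtain the optimal coefficient of $\log(1/\delta)$ as $\delta\to0$ with everything else fixed. We do not improve that coefficient. Our term $\min\{n,\sqrt{nD\ell}\}$ is $o(\ell)$ in their limit, so their analysis does not detect it.

Meisami (2026) estimates the optimal value of a linear bandit, a nonsmooth function, and shows that randomized designs can beat deterministic ones polynomially.

### 2.2 Smooth functional estimation

If all arms are pulled equally often, the problem becomes the Gaussian shift model with variance $\sigma^2=n/T$. Following work of Ibragimov, Nemirovski and Khasminskii, Koltchinskii and Zhilova (2018) show that the worst-case squared error for functions of smoothness $s$ on the unit ball has order $\min\{1,\max\{\sigma^2,(n\sigma^2)^s\}\}$. At $s=2$ this is an $n^2/\varepsilon$ barrier for equal allocation.

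From this literature we take the one-step correction, Gaussian concentration of the Taylor remainder, and the use of bumps on a packing. Our lower bound must also handle adaptive allocations, restricted function classes and small $\delta$.

### 2.3 Randomized estimation and query complexity

Taking accurate measurements with small probability is the principle of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) and of precision sampling (Andoni et al., 2011). Blanchet and Glynn (2015) apply it to functions of a mean. We randomize over coordinates as well as accuracies, which produces the saving in $n$.

Our treatment of higher-order interactions borrows coordinate subsampling of polynomials from Aaronson and Ambainis (2015), and the use of Markov's polynomial inequality from Nisan and Szegedy (1994). The lower bound combines secret sharing by linear codes (Massey, 1993), a simulation of noisy observations by random exact queries as in Duc et al. (2014), and a counting bound in the spirit of Canetti et al. (1995). We prove the versions we need.

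## 3 Problem Formulation

The function $f:\mathbb R^n\to\mathbb R$ is known and satisfies $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$, where $L>0$ and $\|\cdot\|$ is the Euclidean norm. A pull of arm $i$ returns $\mu_i$ plus independent $\mathcal N(0,1)$ noise.

An algorithm may be adaptive and randomized. It stops after $T$ pulls and returns a number $\hat v$. It is *$(\varepsilon,\delta)$-correct* if, for every $\mu\in\mathbb R^n$, it stops with $|\hat v-f(\mu)|\le\varepsilon$ with probability at least $1-\delta$. Only arm pulls are counted.

Baharav et al. return a point $\tilde\mu$ for which $f(\tilde\mu)$ is accurate. This is equivalent, because the range of $f$ is an interval. If $\hat v$ lies in the range, take a preimage. Otherwise take any point whose value is within $\varepsilon$ of the endpoint nearest to $\hat v$.

Throughout, with $Z\sim\mathcal N(0,I_n)$, we write

$$H=\|\nabla f(\mu)\|_1,\qquad \ell=\log(8/\delta),\qquad P_sh(x)=\mathbb E\,h(x+\sqrt sZ).$$

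The Laplacian $\Delta f=\sum_i\partial_{ii}f$ exists almost everywhere, and $|\partial_{ii}f|\le L$. A function has *order $d$* if it is a finite sum of functions that each depend on at most $d$ coordinates. Constants in $O(\cdot)$ are universal, and those in $O_d(\cdot)$ depend only on $d$.

## 4 Adaptive Sampling Scheme

Let $X,X'$ be independent vectors of sample means based on $m$ pulls per arm, and put $t=1/m$ and $\hat g=\nabla f(X')$. Let $\tilde X$ be a third vector of sample means, with pulls allocated in proportion to $|\hat g_i|$. Given an estimate $\hat b$ of the bias $b=P_tf(\mu)-f(\mu)$, we return

$$\hat v=f(X)+\hat g^\top(\tilde X-X)-\hat b .$$

The error splits as

$$\hat v-f(\mu)=\underbrace{\hat g^\top(\tilde X-\mu)}_{E_1}+\underbrace{f(X)-\hat g^\top(X-\mu)-P_tf(\mu)}_{E_2}+\underbrace{b-\hat b}_{E_3}.\tag{2}$$

The conditional variance of $E_1$ is known exactly, so no confidence region for the gradient is needed. The term $E_2$ is centered and of size $Lt(\sqrt{n\ell}+\ell)$. For $E_3$ we use the identity

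$$b=\frac12\int_0^tP_s\Delta f(\mu)\,ds.\tag{3}$$

We can *read* coordinate $i$ of a point $x\sim\mathcal N(\mu,sI)$ with $k=\lceil1/s\rceil$ pulls: average them and add independent $\mathcal N(0,s-1/k)$ noise. The cost of estimating (3) is therefore governed by how many coordinates must be read.

**Definition.** Let $D\in\{1,\dots,n\}$. A *$D$-probe* for $f$ is a randomized procedure that adaptively reads coordinates of a point $x$ and outputs a number $Y$. For almost every $x$, it must read at most $D$ coordinates in expectation and satisfy $\mathbb EY=\Delta f(x)$ and $|Y|\le nL$.

**Proposition 1.** *Every $f$ with $L$-Lipschitz gradient has an $n$-probe. Moreover:*

*(a) If each $\partial_{ii}f$ depends on $D_i$ coordinates and $\frac1n\sum_iD_i\le D$, then $f$ has a $D$-probe. In particular, separable functions and quadratics have $1$-probes.*

*(b) If $n\ge2$ and $f$ has order $2$, then it has a $2$-probe, even if all pairs of coordinates interact.*

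*(c) Let $f(x)=\sum_e\phi_e(a_e^\top x)$, where each $\phi_e'$ is $1$-Lipschitz and each row $a_e$ of the matrix $A$ has at most $D$ nonzero entries. Then $f$ has a $D$-probe with $L=\|A\|_{\rm op}^2$.*

Consider an estimator whose expected number of pulls is at most $c$. To form its *capped median*, run $\lceil8\ell\rceil$ independent copies. Abort any copy that is about to exceed $8c$ pulls and give it the value $0$. Then take the median.

**Algorithm 1** (Debiased function evaluation)

*Input:* $f$, a $D$-probe, $\varepsilon>0$, $\delta\in(0,1)$, and $\eta\in(0,1]$.

1. Set $R=\ell+\min\{n,\sqrt{nD\ell}\}$, $\alpha=\eta\varepsilon/20$, $m=\lceil8LR/\alpha\rceil$ and $t=1/m$.
2. Pull each arm $2m$ times to form $X$ and $X'$. Set $\hat g=\nabla f(X')$.
3. Pull arm $i$ a further $T_i=1+\lfloor2\ell|\hat g_i|\|\hat g\|_1/(\varepsilon-2\alpha)^2\rfloor$ times, and form $\tilde X$ from these pulls.
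4. If $D\ell\ge n$, set $\hat b=0$. Otherwise proceed as follows, using fresh pulls.
   - To generate one copy of $W$, draw $s\in(0,t)$ with density $p(s)=\frac32t^{-3/2}s^{1/2}$. Run the probe on $x\sim\mathcal N(\mu,sI)$, reading coordinates on demand, and set $W=Y/(2p(s))$.
   - Let $\bar W$ be the average of $N=\lceil3(nLt/\alpha)^2\rceil$ independent copies of $W$. Let $\hat b$ be the capped median of $\bar W$ with $c=6DmN$.
5. Return $\hat v=f(X)+\hat g^\top(\tilde X-X)-\hat b$.

**Theorem 1.** *Let $f$ have $L$-Lipschitz gradient and a $D$-probe. For every $\mu$, with probability at least $1-\delta$, Algorithm 1 returns $\hat v$ with $|\hat v-f(\mu)|\le\varepsilon$ and uses at most*

$$(2+\eta)\frac{\|\nabla f(\mu)\|_1^2\,\ell}{\varepsilon^2}+O\left(\frac{nL}{\eta\varepsilon}\Big(\ell+\min\{n,\sqrt{nD\ell}\}\Big)+n\right)$$

*arm pulls. The same bound holds for the expected number of pulls.*

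The proof in Appendix B bounds the three errors in (2) separately. The density $p$ is chosen so that both $\int ds/p(s)$, which controls the variance, and $\int p(s)\,ds/s$, which controls the cost, converge at $0$. This is why no logarithm of $n$ or $\varepsilon$ appears. The additive $n$ is implicit in (1) as well, since that algorithm also pulls every arm.

Taking $\eta=1$ and applying Proposition 1 gives the following.

**Corollary 1.** *For every $f$ with $L$-Lipschitz gradient, two batches with $3H^2\ell/\varepsilon^2+O(nL(n+\ell)/\varepsilon+n)$ pulls in total suffice. For every such $f$ of order $2$, $3H^2\ell/\varepsilon^2+O(nL(\sqrt{n\ell}+\ell)/\varepsilon+n)$ pulls suffice.*

### 4.1 Gain over the earlier bound

The table lists the coefficient of $L/\varepsilon$, up to constants. It includes results from Section 5.

| Functions | Baharav et al. | This paper | Optimal for the class |
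|---|---|---|---|
| All | $n^2\log(n/\delta)$ | $n^2+n\ell$ | yes |
| With a $D$-probe, $D\ell\le n$ | $n^2\log(n/\delta)$ | $n^{3/2}\sqrt{D\ell}+n\ell$ | yes |
| Order $1$ or $2$ | $n^2\log(n/\delta)$ | $n^{3/2}\sqrt\ell+n\ell$ | yes |
| Fixed order $d\ge3$ | $n^2\log(n/\delta)$ | $n^{2-1/d}\ell$ | open |

With no structure, the gain in this term has order $\min\{n,\log(n/\delta)\}$. For pairwise or sparse interactions at fixed $\delta$, it has order $\sqrt n\log n$. The third row also improves their bound $n^{3/2}\log(n/\delta)$ for $\|\mu\|_2^2$. The constant in the $\varepsilon^{-2}$ term falls from their $360$ to $2+\eta$. We have not optimized the constants in the other terms.

## 5 Algorithmic Extensions

### 5.1 Sub-Gaussian noise

Step 4 uses the Gaussian form of the noise. The bound for general $f$ does not need it.

**Proposition 2.** *Theorem 1 with $D=n$ holds for independent, centered, $1$-sub-Gaussian noise.*

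### 5.2 Higher-order interactions

For dense functions of order $3$ or more, Proposition 1 supplies no cheap probe. A different bias estimator still lowers the exponent of $n$. It measures each arm at several accuracies, each with its own probability, and combines the measurements multilinearly.

**Theorem 2.** *Let $f$ have $L$-Lipschitz gradient and order $d\ge3$, and let $\varepsilon\le L\sqrt n$. With Step 4 replaced as in Appendix C, the conclusions of Theorem 1 hold with the bound*

$$\frac{3H^2\ell}{\varepsilon^2}+O_d\left(\frac{n^{2-1/d}L\ell}{\varepsilon}\right).$$

A quadratic dependence on $n$ can therefore arise only from interactions of unbounded order.

### 5.3 Lower bounds

Every term of Theorem 1 is necessary, even for algorithms designed for the given $f$.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let $1\le D\le n$, $L,\varepsilon>0$, $H_0\ge0$ and $\delta\le1/8$. There is an $f$ with $L$-Lipschitz gradient and a $D$-probe such that every $(\varepsilon,\delta)$-correct algorithm satisfies*

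$$\mathbb E_\mu T\ge c_0\left(\frac{H_0^2\ell}{\varepsilon^2}+\frac{nL}{\varepsilon}\Big(\ell+\min\{n,\sqrt{nD\ell}\}\Big)+n\right)$$

*at some $\mu$ with $\|\nabla f(\mu)\|_1\le H_0$. The function is a sum over disjoint blocks of at most $D$ coordinates.*

The first term is in fact necessary at every instance. We state this for unequal variances, the setting of the conjecture of Baharav et al.

**Theorem 4.** *Suppose arm $i$ has Gaussian noise of variance $\sigma_i^2>0$. Let $\delta<1/2$ and put*

$$H_\sigma=\sum_i\sigma_i|\partial_if(\mu)|,\qquad\kappa(\delta)=\Big(\sqrt{1+2\log\tfrac1{2\delta}}-1\Big)^2.$$

*For every $f$ with $L$-Lipschitz gradient, every $(\varepsilon,\delta)$-correct algorithm and every $\mu$,*

$$\mathbb E_\mu T\ge\kappa(\delta)\,\frac{H_\sigma^2-2L\varepsilon\sum_i\sigma_i^2}{\varepsilon^2}.$$

*Moreover, $\kappa(\delta)>\log\frac1{4\delta}$.*

The conjectured bound $H_\sigma^2\varepsilon^{-2}\log\frac1{4\delta}$ follows for all sufficiently small $\varepsilon$, with no restriction on the sampling rule or the estimator. Some condition on $\varepsilon$ is needed, since a bounded $f$ requires no pulls when $\varepsilon$ is large. As $\kappa(\delta)\sim2\ell$ for $\delta\to0$, the constant $2$ in Theorem 1 cannot be lowered.

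## 6 Conclusions and Future Work

Theorems 1 and 3 determine the worst-case sample complexity of smooth function evaluation up to universal constants, both for the full class and for each probe cost $D$.

Three questions remain. For fixed order $d\ge3$, the optimal exponent of $n$ lies between $3/2$ and $2-1/d$, and we do not know its value. Our lower bound on the $1/\varepsilon$ term is a worst case over $f$, so individual functions may be easier. Finally, the polynomial savings are proved only for Gaussian noise.

## Appendix A: Constructing probes

We first record a fact about order. Let $x^A$ be $x$ with the coordinates outside $A$ set to zero, and put $f_S(x)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}f(x^A)$. By Möbius inversion, $f=\sum_Sf_S$. If $f$ has order $d$, then $f_S=0$ for $|S|>d$. The summands of an order-$d$ function can therefore be chosen as smooth as the function itself. In particular, $\nabla f$ and $P_sf$ also have order $d$.

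*Proof of Proposition 1.* Reading all coordinates and returning $\Delta f(x)$ is an $n$-probe.

(a) Choose $i$ uniformly and return $n\,\partial_{ii}f(x)$.

(b) Almost everywhere, $\partial_{ii}f(x)=\sum_{j\ne i}h_{ij}(x_i,x_j)$ for bounded measurable functions $h_{ij}$. Choose $i$ uniformly and read $x_i$. Let $A_j$ and $B_j$ be the essential infimum and supremum of $h_{ij}(x_i,\cdot)$. The $x_j$ vary independently and $|\partial_{ii}f|\le L$. Hence, for almost every $x_i$,

$$-L\le\sum_jA_j\le\sum_jB_j\le L.$$

Put $G=\sum_j(B_j-A_j)$. If $G=0$, return $n\sum_jA_j$. Otherwise choose $k$ with probability $(B_k-A_k)/G$, read $x_k$, and return

$$Y=n\left(\sum_jA_j+G\,\frac{h_{ik}(x_i,x_k)-A_k}{B_k-A_k}\right).$$

For almost every $x$, the value $Y/n$ lies between $\sum_jA_j$ and $\sum_jB_j$, and its mean given $i$ is $\partial_{ii}f(x)$.

(c) Almost everywhere, $\Delta f(x)=\sum_e\|a_e\|^2\phi_e''(a_e^\top x)$. Choose $e$ with probability $\|a_e\|^2/\|A\|_F^2$ and return $\|A\|_F^2\phi_e''(a_e^\top x)$. The output is bounded by $\|A\|_F^2\le nL$. ∎

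## Appendix B: Proofs for Algorithm 1

**Proof sketch.** We show that $|E_1|\le\varepsilon-2\alpha$, $|E_2|\le\alpha$ and $|E_3|\le\alpha$ with high probability. We then compare $\|\hat g\|_1$ with $H$ to count the pulls.

We use the inequalities

$$t\le\frac{\alpha}{8LR},\qquad\sqrt{2n\ell}+2\ell\le\tfrac52R,\qquad\ell(n+\ell)\le R^2.\tag{4}$$

The first follows from the choice of $m$. The other two hold because $R\ge\ell+\sqrt{n\ell}$ if $\ell\le n$, while $R=n+\ell$ otherwise.

### B.1 The output is accurate

**Lemma 1.** $\mathbb P(|E_1|>\varepsilon-2\alpha)\le2e^{-\ell}$.

*Proof.* Given $X'$, the variable $E_1$ is centered Gaussian with variance $\sum_i\hat g_i^2/T_i\le(\varepsilon-2\alpha)^2/(2\ell)$. Apply the Gaussian tail bound. ∎

**Lemma 2.** $\mathbb P(|E_2|>\alpha)\le2e^{-\ell}$.

*Proof.* The Maurey–Pisier inequality (Pisier, 1986; Wainwright, 2019, Chapter 2) gives, for every continuously differentiable $\psi$ with $\psi(Z)$ integrable and every real $\lambda$,

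$$\mathbb E\,e^{\lambda(\psi(Z)-\mathbb E\psi(Z))}\le\mathbb E\,e^{\pi^2\lambda^2\|\nabla\psi(Z)\|^2/8}.$$

Write $X=\mu+\sqrt tZ$, condition on $X'$, and take $\psi(z)=f(\mu+\sqrt tz)-\sqrt t\,\hat g^\top z$. Then $E_2=\psi(Z)-\mathbb E\psi(Z)$ and

$$\|\nabla\psi(Z)\|^2=t\|\nabla f(X)-\nabla f(X')\|^2\le tL^2\|X-X'\|^2.$$

Now average over $X'$, using $\|X-X'\|^2\sim2t\chi_n^2$. With $\beta=\pi Lt$ and $|\lambda|\le1/\beta$,

$$\mathbb E\,e^{\lambda E_2}\le(1-\lambda^2\beta^2/2)^{-n/2}\le e^{n\lambda^2\beta^2/2}.$$

Chernoff's bound with $|\lambda|=\beta^{-1}\min\{1,\sqrt{2\ell/n}\}$ gives

$$\mathbb P\big(|E_2|>\beta(\sqrt{2n\ell}+2\ell)\big)\le2e^{-\ell}.$$

By (4), this threshold is at most $5\pi\alpha/16<\alpha$. ∎

**Lemma 3.** *Suppose an estimator of $b$ has mean squared error at most $\alpha^2/8$ and expected cost at most $c$. Its capped median always uses at most $72c\ell$ pulls, and it is within $\alpha$ of $b$ with probability at least $1-e^{-\ell}$.*

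*Proof.* The cost bound follows from $\lceil8\ell\rceil\le9\ell$. By two applications of Markov's inequality, a copy is aborted or errs by more than $\alpha$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the copies do so with probability at most $e^{-\lceil8\ell\rceil/8}\le e^{-\ell}$. ∎

**Lemma 4.** *$\mathbb P(|E_3|>\alpha)\le e^{-\ell}$, and Step 4 always uses $O(nm)$ pulls.*

*Proof.* Gaussian integration by parts applies to the Lipschitz functions $\partial_if$. For $s>0$ it gives

$$\frac d{ds}P_sf(\mu)=\frac1{2\sqrt s}\,\mathbb E\,Z^\top\nabla f(\mu+\sqrt sZ)=\frac12P_s\Delta f(\mu).$$

This proves (3), and also

$$|P_sf(\mu)-f(\mu)|\le nLs/2.\tag{5}$$

If $D\ell\ge n$, then $R\ge n$, so $|b|\le\alpha$ by (4) and (5).

Now let $D\ell<n$. The point $x$ has a density, so the guarantees of the probe hold almost surely. By (3), $\mathbb EW=b$. Also,

$$\mathbb EW^2\le\frac{n^2L^2}4\int_0^t\frac{ds}{p(s)}=\frac{(nLt)^2}3.$$

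Since $s\le1$, reading a coordinate costs at most $2/s$ pulls. One copy of $W$ therefore has expected cost at most $2D\int_0^tp(s)s^{-1}ds=6Dm$. Hence $\bar W$ has mean squared error at most $\alpha^2/9$ and expected cost at most $6DmN$, and Lemma 3 applies.

Finally, $R\ge\sqrt{nD\ell}$ and (4) give

$$N\le1+\frac{3n^2}{64R^2}\le\frac{2n}{D\ell}.$$

The total cost is thus at most $72\ell\cdot6DmN\le864\,nm$. ∎

### B.2 Bounding the sample complexity

*Proof of Theorem 1.* Since $\mathbb E\,e^{\|X'-\mu\|^2/(4t)}\le2^{n/2}$, with probability at least $1-e^{-\ell}$ we have

$$\|X'-\mu\|^2\le4t(n+\ell).\tag{6}$$

Inequality (6) also holds in expectation, as $\mathbb E\|X'-\mu\|^2\le nt$.

From $\|\hat g\|_1\le H+\sqrt nL\|X'-\mu\|$ we obtain

$$\|\hat g\|_1^2\le(1+\eta/5)H^2+\frac6\eta\,nL^2\|X'-\mu\|^2.$$

We have $\varepsilon-2\alpha=(1-\eta/10)\varepsilon$. Also $2(1+\eta/5)(1-\eta/10)^{-2}\le2+\eta$ on $[0,1]$, since the left side is convex and the inequality holds at both endpoints. Thus, both on the event (6) and in expectation,

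$$\sum_iT_i\le n+\frac{2\ell\|\hat g\|_1^2}{(\varepsilon-2\alpha)^2}\le n+(2+\eta)\frac{H^2\ell}{\varepsilon^2}+\frac{60\,nL^2t\,\ell(n+\ell)}{\eta\varepsilon^2}.$$

By (4), the last term is at most $nLR/\varepsilon$. Steps 2 and 4 always use $O(nm)=O(n+nLR/(\eta\varepsilon))$ pulls. The failure probabilities in Lemmas 1, 2, 4 and in (6) sum to $6e^{-\ell}<\delta$. The theorem now follows from (2). ∎

### B.3 Sub-Gaussian noise

*Proof of Proposition 2.* Here $R=n+\ell$ and $\hat b=0$. The tail bound in Lemma 1 and the two moment bounds used for (6) hold for sub-Gaussian noise (Wainwright, 2019, Chapter 2). When (6) holds for both $X$ and $X'$,

$$|f(X)-f(\mu)-\hat g^\top(X-\mu)|\le\tfrac L2\|X-\mu\|^2+L\|X'-\mu\|\|X-\mu\|\le6LtR\le\alpha.$$

This replaces Lemmas 2 and 4. The total failure probability is at most $4e^{-\ell}$, and the count of pulls is unchanged. ∎

## Appendix C: Proofs for higher-order interactions

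**Proof sketch.** Lemma 5 bounds the squared coordinate differences of a bounded function of low order, independently of $n$. Lemma 6 uses this to estimate the Gaussian average of a Lipschitz function of low order. We then write $b$ as a sum of such averages.

Let $\Pi_i^uh(x)$ be the value of $h$ at $x$ with coordinate $i$ replaced by $u$. These operators preserve order $d$, and they commute for distinct $i$.

**Lemma 5.** *Let $\Psi$ take values in a Euclidean space, have order $d$, and satisfy $\|\Psi\|\le M$ everywhere. Then for all $x,u\in\mathbb R^n$,*

$$\sum_i\|\Pi_i^{u_i}\Psi(x)-\Psi(x)\|^2\le(4d^2M)^2.$$

*Proof.* Write $w_i=\Pi_i^{u_i}\Psi(x)-\Psi(x)$ and fix a set $A$ of coordinates. Independently for each $i\in A$, replace $x_i$ by $u_i$ with probability $\theta$. The mean of $\Psi$ at the resulting point is a polynomial in $\theta$ of degree at most $d$. It is bounded by $M$ on $[0,1]$, and its derivative at $0$ is $\sum_{i\in A}w_i$.

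Markov's polynomial inequality states that $|q'|\le2d^2\max_{[0,1]}|q|$ on $[0,1]$ for real polynomials $q$ of degree at most $d$. Applying it in each unit direction gives $\|\sum_{i\in A}w_i\|\le2d^2M$. Hence $\|\sum_i\pm w_i\|\le4d^2M$ for every choice of signs. Square and average over the signs. ∎

**Lemma 6.** *Let $h$ be continuously differentiable and of order $d\ge3$, with $\|\nabla h\|\le\lambda$. For every $s>0$ and integer $J\ge0$, there is an unbiased estimator of $P_sh(\mu)$ with variance $O_d(\lambda^2s2^{dJ})$ and expected cost at most $3n+5n2^{-J}/s$.*

*Proof.* **Construction.** For $0\le j\le J$, put $v_j=s4^{J-j}$ and let $x^j\sim\mathcal N(\mu,v_jI)$ be independent. For $1\le j\le J$, let $B_{ij}$ be independent Bernoulli$(2^{-j})$ variables and put $\Gamma_{ij}=\Pi_i^{x_i^j}-\Pi_i^{x_i^{j-1}}$. Define

$$\hat h=\prod_{i=1}^n\Big(\Pi_i^{x_i^0}+\sum_{j=1}^J2^jB_{ij}\Gamma_{ij}\Big)h.$$

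All coordinates are substituted, so $\hat h$ is a number. To compute it, we read all of $x^0$, and we read $x_i^j$ and $x_i^{j-1}$ whenever $B_{ij}=1$. The expected cost is at most

$$n(1+1/v_0)+2n\sum_{j=1}^J2^{-j}(1+1/v_j)\le3n+5n2^{-J}/s.$$

**Expansion.** Put $\xi_{ij}=2^jB_{ij}-1$. These variables are independent and centered, with $\mathbb E\xi_{ij}^2\le2^j$. By telescoping, the $i$-th factor above equals $\Pi_i^{x_i^J}+\sum_j\xi_{ij}\Gamma_{ij}$.

Expand the product and condition on $x^0,\dots,x^J$. The conditional mean is $h(x^J)$. This has mean $P_sh(\mu)$ and, by the Gaussian Poincaré inequality, variance at most $\lambda^2s$.

Distinct monomials in the $\xi_{ij}$ are orthogonal, and differences in more than $d$ distinct coordinates annihilate $h$. The conditional variance is therefore at most

$$\sum_{k=1}^d\ \sum_{j_1\ge\dots\ge j_k}2^{j_1+\dots+j_k}\,V(j_1,\dots,j_k),\tag{7}$$

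where

$$V(j_1,\dots,j_k)=\sum_{i_1,\dots,i_k\text{ distinct}}\big(\Gamma_{i_1j_1}\cdots\Gamma_{i_kj_k}h(x^J)\big)^2.$$

**Bounding $V$.** Fix $j_1,\dots,j_k$. Let $\Psi$ be the vector-valued function with entries $\Gamma_{i_2j_2}\cdots\Gamma_{i_kj_k}\partial_{i_1}h$, indexed by tuples of distinct coordinates.

If a function $\Phi$ has order $d$, then so does $(\Gamma_{ij}\Phi)_{i\le n}$. By Lemma 5 and the triangle inequality, its norm is everywhere at most $8d^2\sup\|\Phi\|$. Apply this $k-1$ times, starting from $\nabla h$, and discard the entries with repeated indices. This gives $\sup\|\Psi\|\le(8d^2)^{k-1}\lambda$.

Let $\Psi_i$ collect the entries with $i_1=i$, and put $\omega_i=\sup_{u\in\mathbb R}\|\Pi_i^u\Psi_i(x^J)\|$. For every $u\in\mathbb R^n$, Lemma 5 gives

$$\Big(\sum_i\|\Pi_i^{u_i}\Psi_i(x^J)\|^2\Big)^{1/2}\le\|\Psi(x^J)\|+4d^2\sup\|\Psi\|.$$

Taking the supremum over $u$ yields $\sum_i\omega_i^2\le(8d^2)^{2k}\lambda^2$.

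The fundamental theorem of calculus in coordinate $i_1$ gives

$$V\le\sum_i(x_i^{j_1}-x_i^{j_1-1})^2\omega_i^2.$$

The variable $\omega_i$ does not depend on $x_i^0,\dots,x_i^J$, because $i_2,\dots,i_k\ne i$ and coordinate $i$ is overwritten. Since $\mathbb E(x_i^{j_1}-x_i^{j_1-1})^2=5v_{j_1}$, we get $\mathbb EV\le5v_{j_1}(8d^2)^{2k}\lambda^2$.

Now sum over $j_2,\dots,j_k\le j_1$. The expectation of (7) is

$$O_d\Big(\lambda^2s\sum_{j=1}^J4^{J-j}2^{dj}\Big)=O_d(\lambda^2s2^{dJ}),$$

where we used $d\ge3$. The law of total variance completes the proof. ∎

*Proof of Theorem 2.* Use $\eta=1$ and $D=1$ in Step 1, so that $\sqrt n\le R\le2\sqrt n\,\ell$. The analysis of Steps 2 and 3 did not use a probe. These steps cost $3H^2\ell/\varepsilon^2+O(n^{3/2}L\ell/\varepsilon)$ pulls, as $\varepsilon\le L\sqrt n$. It remains to replace Lemma 4.

Let $K\ge0$ be the least integer with $nLt2^{-K}\le\alpha/2$. If $K=0$, then $\hat b=0$ suffices by (5). Otherwise put $s_u=t2^{u-K}$ for $0\le u\le K$. Then $\alpha/4<nLs_0\le\alpha/2$, and (4) gives $2^K\le\sqrt n$.

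The function $h_u=P_{s_u}f-f$ has order $d$, and $\|\nabla h_u\|\le L\,\mathbb E\|\sqrt{s_u}Z\|\le L\sqrt{ns_u}$. Since $P_{s_u}h_u=P_{s_{u+1}}f-P_{s_u}f$, inequality (5) gives

$$\Big|b-\sum_{u<K}P_{s_u}h_u(\mu)\Big|\le\frac\alpha4.$$

Estimate the summands independently by Lemma 6, with

$$J_u=\max\{0,\lfloor(\log_2n-5u/2)/d\rfloor\}.$$

Then $2^{dJ_u}\le1+n2^{-5u/2}$ and $2^{-J_u}\le2n^{-1/d}2^{5u/6}$. The total variance is

$$O_d\Big(\sum_{u<K}nL^2s_u^2(1+n2^{-5u/2})\Big)=O_d(nL^2t^2+n^2L^2s_0^2)=O_d(\alpha^2).$$

The total expected cost is

$$O\Big(nK+\frac{n^{1-1/d}}{s_0}\sum_{u\ge0}2^{-u/6}\Big)=O\Big(\frac{n^{2-1/d}L}{\varepsilon}\Big).$$

Here $nK$ is absorbed because $n^{2-1/d}L/\varepsilon\ge n^{7/6}$.

Averaging $O_d(1)$ independent copies reduces the variance to $\alpha^2/16$. The mean squared error for $b$ is then at most $\alpha^2/8$. Let $\hat b$ be the capped median of this average, and apply Lemma 3. ∎

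## Appendix D: Lower bounds

**Proof sketch.** The gradient term comes from moving $\mu$ along the signs of the gradient. The terms $nL\ell/\varepsilon$ and $n$ come from moving a single coordinate. For the remaining term, we hide one bit in each block of $D$ arms and let $f$ count the hidden bits.

### D.1 The gradient term

*Proof of Theorem 4.* Put $Q=L\sum_i\sigma_i^2$. We may assume $H_\sigma^2>2Q\varepsilon$ and $\mathbb E_\mu T<\infty$. Choose signs $z_i\in\{\pm1\}$ with $z_i\partial_if(\mu)\ge0$, and set $u_i=z_i\sigma_i$.

The smaller root of $H_\sigma\theta-Q\theta^2/2=\varepsilon$ is

$$\theta_0=\frac{2\varepsilon}{H_\sigma+\sqrt{H_\sigma^2-2Q\varepsilon}}\le\frac{\varepsilon}{\sqrt{H_\sigma^2-2Q\varepsilon}}.$$

For $\theta$ slightly above $\theta_0$, Taylor's theorem gives $f(\mu+\theta u)>f(\mu)+\varepsilon$ and $f(\mu-\theta u)<f(\mu)-\varepsilon$.

Let $I_r$ be the $r$-th arm pulled and $O_r$ the observation. Put $S=\sum_{r\le T}z_{I_r}(O_r-\mu_{I_r})/\sigma_{I_r}$. Under $\mu$ the increments are independent standard normals, so $\mathbb E_\mu S^2=\mathbb E_\mu T$ by Wald's identity. On $\{T<\infty\}$, the likelihood ratio of $\mu\pm\theta u$ to $\mu$ is $e^{\pm\theta S-\theta^2T/2}$.

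Correctness and Jensen's inequality now give

$$\begin{aligned}2\delta&\ge\mathbb P_{\mu+\theta u}(T<\infty,\ \hat v\le f(\mu))+\mathbb P_{\mu-\theta u}(T<\infty,\ \hat v>f(\mu))\\&\ge\mathbb E_\mu e^{-\theta|S|-\theta^2T/2}\ge\exp\Big(-\theta\sqrt{\mathbb E_\mu T}-\tfrac12\theta^2\mathbb E_\mu T\Big).\end{aligned}$$

Solving the quadratic inequality yields $\theta^2\mathbb E_\mu T\ge\kappa(\delta)$. Let $\theta\downarrow\theta_0$ to obtain the bound.

Finally, with $y=\log\frac1{2\delta}$,

$$\kappa(\delta)=y-\tfrac12+\tfrac12\big(\sqrt{1+2y}-2\big)^2>y-\log2=\log\tfrac1{4\delta}.\qquad∎$$

In the rest of this appendix the variances are $1$ and $\delta\le1/8$. Hence $\ell\ge\log64$ and $\log\frac1{4\delta}\ge\ell/6$.

### D.2 Moving one coordinate

**Lemma 7.** *For $f(x)=\frac L2\|x\|^2$, every $(\varepsilon,\delta)$-correct algorithm has $\mathbb E_0T\ge\max\{nL\ell/(18\varepsilon),\,3n/4\}$.*

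*Proof.* Let $N_i$ count the pulls of arm $i$. Compare $0$ with $\sqrt{6\varepsilon/L}\,e_i$, where $f$ equals $3\varepsilon$. The relative entropy between the two transcript laws is $3\varepsilon\,\mathbb E_0N_i/L$.

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári, 2020, Chapters 14 and 15). Thus $3\varepsilon\,\mathbb E_0N_i/L\ge\log\frac1{4\delta}\ge\ell/6$.

The event $\{N_i=0,\ |\hat v|\le\varepsilon\}$ has the same probability at both points, so this probability is at most $\delta$. Hence $\mathbb P_0(N_i\ge1)\ge1-2\delta\ge3/4$. Sum both bounds over $i$. ∎

### D.3 Counting hidden bits

**Lemma 8.** *For $K\ge1$, put $k_0=\lfloor K/2\rfloor$ and $j=\max\{1,\lfloor\min\{K,\sqrt{K\ell}\}/8\rfloor\}$. Let $\mathcal P$ and $\mathcal P'$ be uniform on the strings in $\{0,1\}^K$ with $k_0$ and $k_0+j$ ones, respectively. Suppose a randomized algorithm queries bits and distinguishes these laws, with error at most $\delta$ under each. Then it makes at least $3K/64$ queries in expectation under $\mathcal P$.*

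*Proof.* Suppose not, and assume without loss of generality that no query is repeated. Let $A$ be the event that the algorithm announces $\mathcal P$ after at most $q=\lfloor K/8\rfloor$ queries. Markov's inequality gives $\mathcal P(A)\ge1-\frac18-\frac38=\frac12$, while $\mathcal P'(A)\le\delta$. This is impossible if $q=0$, so we may take $K\ge8$. Then $j\le K/8$.

Whichever positions are queried, the answers are draws without replacement. Suppose $r<q$ answers have been seen, of which $u$ are ones. Using $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the relative entropy between the two laws of the next answer is at most

$$\frac{j^2}{(k_0+j-u)(K-r-k_0-j+u)}\le\frac{j^2}{(3K/8)(K/4)}.$$

The first $q$ answers therefore have relative entropy at most $4j^2/(3K)\le\max\{1/6,\ell/48\}$.

By data processing with the event $A$, this relative entropy is at least $\mathrm{kl}(\frac12,\delta)\ge\frac12\log\frac1{4\delta}\ge\ell/12$. Since $\ell/12>1/3$, this is a contradiction. ∎

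**Lemma 9.** *For every $D\ge1$ there are disjoint nonempty sets $C_0,C_1\subseteq\{0,1\}^D$ with two properties. Distinct words of $C_0\cup C_1$ differ in at least $D/10$ positions. The uniform laws on $C_0$ and $C_1$ have the same marginal on every set of fewer than $D/10$ positions.*

*Proof.* Let $\mathcal B\subseteq\mathbb F_2^D$ be the set of words of weight less than $D/10$. The entropy bound gives $|\mathcal B|\le2^{0.47D}$.

Following Gilbert and Varshamov, let $C$ be a maximal subspace with $C\cap\mathcal B=\{0\}$. Maximality gives $C+\mathcal B=\mathbb F_2^D$, so $|C^\perp|=2^D/|C|\le|\mathcal B|$. Thus $|C^\perp+\mathcal B|\le2^{0.94D}<2^D$, and we can choose $w\notin C^\perp+\mathcal B$.

Let $c$ be uniform on $C$. For every $u\in\mathcal B$ we have $w+u\notin C^\perp$, so $\mathbb E(-1)^{w\cdot c+u\cdot c}=0$. It follows that $w\cdot c$ is a fair bit independent of any set of fewer than $D/10$ coordinates of $c$. Take $C_y=\{c\in C:w\cdot c=y\}$. ∎

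**Lemma 10.** *There is an $f$ with $L$-Lipschitz gradient, which is a sum over disjoint blocks of $D$ coordinates, such that every $(\varepsilon,\delta)$-correct algorithm has*

$$\mathbb E_\mu T=\Omega\Big(\frac{nL}\varepsilon\min\{n,\sqrt{nD\ell}\}\Big)$$

*at some $\mu$ with $\nabla f(\mu)=0$.*

*Proof.* **The function.** Let $K=\lfloor n/D\rfloor$, and take $j$ from Lemma 8 and $C_0,C_1$ from Lemma 9. Set

$$a^2=\frac{240\,\varepsilon}{LDj},\qquad r^2=\frac{a^2D}{10}.$$

Embed a word $c$ as $\iota(c)=a\,((-1)^{c_i})_{i\le D}$. Distinct embedded codewords are at distance at least $2r$. Define

$$\phi(x)=\frac{Lr^2}8\sum_{c\in C_1}\left(1-\frac{\|x-\iota(c)\|^2}{r^2}\right)_+^2.$$

The bumps are continuously differentiable and their supports have disjoint interiors. Inside a bump, at displacement $u$ from its center, the Hessian is

$$-\frac L2\Big(1-\frac{\|u\|^2}{r^2}\Big)I+\frac{L}{r^2}uu^\top,$$

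which has norm at most $L$. Hence $\nabla\phi$ is $L$-Lipschitz. For $c\in C_y$ we have $\nabla\phi(\iota(c))=0$ and $\phi(\iota(c))=yLr^2/8=3\varepsilon y/j$.

Let $f$ be the sum of $\phi$ over $K$ disjoint blocks. Its gradient is also $L$-Lipschitz. Any remaining arms have mean $0$.

Given $y\in\{0,1\}^K$, independently for each $k$, let block $k$ of $\mu$ be the embedding of a uniform word of $C_{y_k}$. Then $\nabla f(\mu)=0$ and $f(\mu)=(3\varepsilon/j)\sum_ky_k$. The values under $y\sim\mathcal P$ and $y\sim\mathcal P'$ differ by $3\varepsilon$. A correct algorithm therefore distinguishes the two laws with error at most $\delta$. Let $\bar T$ be its expected number of pulls under $\mathcal P$.

**From pulls to signs.** Put $\rho=1/640$ and $M=\lfloor\rho^2/a^2\rfloor$. By Pinsker's inequality, the laws $\mathcal N(\pm a,1)^{\otimes M}$ are within total variation distance $a\sqrt M\le\rho$. They can thus be written as $(1-\rho)\nu+\rho\nu_\pm$ with a common probability measure $\nu$.

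We simulate each of the $KD$ arms by exact queries to the sign of its mean. With probability $1-\rho$, draw its first $M$ observations from $\nu$. Otherwise query the sign and draw them from $\nu_\pm$. If the arm is pulled more than $M$ times, query the sign and generate the later observations directly.

This simulation is exact. Under $\mathcal P$, its expected number of sign queries is at most

$$\rho KD+\frac{\bar T}{M+1}\le\rho KD+\frac{a^2\bar T}{\rho^2}.$$

**From signs to hidden bits.** Answer each sign query from its conditional law given $y$ and the earlier answers. Suppose fewer than $D/10$ positions of block $k$ have been queried, counting the current one. By Lemma 9, this law then does not depend on $y_k$. We therefore need to query $y_k$ only when that count reaches $\lceil D/10\rceil$.

Each query to $y$ thus accounts for at least $D/10$ sign queries. Lemma 8 gives

$$\rho KD+\frac{a^2\bar T}{\rho^2}\ge\frac D{10}\cdot\frac{3K}{64}=3\rho KD,$$

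and so

$$\bar T\ge\frac{2\rho^3KD}{a^2}=\frac{\rho^3L\,(KD)(Dj)}{120\,\varepsilon}.$$

Finally, $KD\ge n/2$ and $j\ge\min\{K,\sqrt{K\ell}\}/16$, so $Dj\ge\min\{n,\sqrt{nD\ell}\}/32$. Some $\mu$ in the support has $\mathbb E_\mu T\ge\bar T$. ∎

*Proof of Theorem 3.* The function $f(x)=H_0x_1$ has $L'$-Lipschitz gradient for every $L'>0$. Letting $L'\to0$ in Theorem 4 gives $\mathbb E_\mu T\ge H_0^2\ell/(6\varepsilon^2)$. Lemmas 7 and 10 give the other terms, at points where the gradient vanishes.

All three functions are sums over disjoint blocks of at most $D$ coordinates, so they have $D$-probes by Proposition 1(a). Choose the one with the largest lower bound, which is at least a constant fraction of the sum. ∎
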